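# The Critical Batch Size for Data Forging with Valid Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A data forging attack replaces a mini-batch in a training log with another whose gradient agrees up to the verifier's tolerance $\epsilon$. Suliman et al. found that known attacks miss realistic tolerances, and asked whether any attack can succeed with valid pixels and labels. We determine when valid forgeries exist.

For any model with a dense first layer, and images with $d$ noisy pixels, we prove that a typical batch of size $b$ has no forgery once the error signal of each example has entropy of order $b\log d$. The adversary may be computationally unbounded. For logistic regression, this places the critical batch size at $\min\{d,\log(1/\epsilon)\}$, up to logarithmic factors. For non-degenerate smooth networks of width $m$ it is $m\log(1/\epsilon)$, up to a factor $\log d$, whenever that quantity is at most $d$. Valid forgeries can therefore be absent even when a continuum of real-valued ones exists.

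We also treat ReLU networks. For these we show in addition that, at a fixed input dimension, a random layer of width nearly linear in $b$ separates all valid batches at once, with no assumption on the data.

## 1 Introduction

A model owner who is asked what a model was trained on can hand over a log of checkpoints and mini-batches. A verifier replays each step and accepts if the result is close to the logged checkpoint [3]. The verifier generally needs some tolerance, because floating point results vary between runs and between machines.

**Data Forging.** The log proves little if a different mini-batch would also pass. An owner could then deny having used a record [5], or claim to have unlearnt it without retraining [2, 6].

Suliman et al. [1] measured the errors of the published attacks and found them too large to pass an informed verifier. They also constructed exact forgeries for fully connected networks when the batch is sufficiently large relative to the first layer. Those forgeries have real-valued inputs, which need not be images. They left open whether valid forgeries exist, and conjectured that finding one is infeasible even for logistic regression.

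**Soundness.** An audit needs a guarantee against every attack, at a non-zero tolerance. The unforgeability results of Baluta et al. [4] concern zero tolerance and replacements drawn from a given dataset. The volume bounds of [7, 8] show that random sampling rarely produces a forgery, but they do not constrain a deliberate search.

**Contributions.** Write $p=\log(1/\epsilon)$ for the precision of the verifier.

1. We give a criterion for soundness that applies to every model with a dense first layer, whatever its depth, activations, loss and weights. A typical batch of noisy images has no valid forgery if each error signal has entropy at least $Cb\log d$ (Proposition 1).

2. We bound this entropy for smooth models and for ReLU networks, and prove a converse (Propositions 2–4). Together these locate the critical batch size up to logarithmic factors. For narrow smooth models, real-valued forgeries appear at $b\approx m$, whereas valid ones require $b$ of order $\min\{d,mp\}/\log d$.

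3. We show that wide ReLU networks remain sound for batches larger than the input dimension, even when both batches are chosen after seeing the weights (Proposition 5).

## 2 Background

### 2.1 First-Layer Gradients

A *valid example* is a pair $(x,y)$ with $x\in\{0,\dots,v-1\}^d$ and $y\in\{1,\dots,n\}$. Ordinary images have $v=256$. Rescaling the pixels only rescales $\epsilon$.

We consider any per-example loss of the form $h(z,y)$, where $z=W^Tx+\beta$ and $W\in\mathbb R^{d\times m}$. The function $h$ contains the activation and all later layers. The *error signal* of an example is
$$\delta(x,y)=\partial h/\partial z\in\mathbb R^m .$$
For a mini-batch $B=\{(x_k,y_k)\}_{k=1}^b$ with average loss $\mathcal L(B)$,
$$b\,\nabla_W\mathcal L(B)=XD. \tag{1}$$
Here the columns of $X\in\mathbb Z^{d\times b}$ are the images, and the rows of $D\in\mathbb R^{b\times m}$ are their error signals.

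### 2.2 Noisy Images

Fix $\alpha>0$. A random pixel is *noisy* if it takes each of the following values with probability at least $\alpha$: the value $0$, the value $v-1$, and some two consecutive values.

A *noisy batch* has arbitrary fixed labels and $bd$ independent noisy pixels, whose distributions may all differ. For example, start from any $b$ images and replace each pixel by a uniform value with probability $\alpha v$. Random clean images and labels are handled by conditioning on them.

Throughout, $c$ and $C$ are positive constants that depend only on $v$ and $\alpha$, and $d$ is sufficiently large. Logarithms are natural. Unmarked norms are Euclidean for vectors and spectral for matrices.

## 3 Data Forging Threat Model

We use the game of [1], with the learning rate absorbed into $\epsilon$.

1. Training produces a checkpoint $\theta$ and a mini-batch $B$.
2. The adversary sees both and outputs $b$ valid examples $B'$. At least one example of $B$ must be missing from $B'$.
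3. The verifier accepts if $\|\nabla_\theta\mathcal L(B)-\nabla_\theta\mathcal L(B')\|\le\epsilon$.

**Definition 1 (Forgery).** An accepted $B'$ is an *$\epsilon$-forgery* of $B$.

We place no limit on the adversary's running time. Gradients are exact, so any bound on numerical error should be added to $\epsilon$.

## 4 Can Any Data Forging Attack Be Stealthy?

Some examples cannot be protected. If an example has a negligible gradient, any other such example can replace it. This is consistent with the link between loss and forging error observed in [1]. We therefore allow each image $x_k$ to be restricted to a set $\mathcal T_k$ of *typical* values, specified below for each model. The batch is typical if $x_k\in\mathcal T_k$ for every $k$.

Set
$$\rho=d^{10}\epsilon .$$
We always require a typical example to be *label-sensitive*, meaning that $\|\delta(x,y)-\delta(x,y')\|>\rho$ for all $y'\ne y$. For logistic regression this is automatic when $\rho<1$.

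**Definition 2 (Entropy).** A checkpoint has *entropy at least $H$* if, for every $k$ and every $a\in\mathbb R^m$,
$$\Pr\big(x_k\in\mathcal T_k,\ \|\delta(x_k,y_k)-a\|\le\rho\big)\le e^{-H}.$$

### 4.1 Entropy Rules Out Forging

**Proposition 1 (Soundness).** *Let $B$ be a noisy batch with $Cb\log d\le d$, and let $\epsilon\ge0$.*

*(a) Fix any checkpoint with entropy at least $H\ge Cb\log d$. Then*
$$\Pr(B\text{ is typical and has an }\epsilon\text{-forgery})\le e^{-cd}+2e^{-H/6}.$$

*(b) With probability at least $1-e^{-cd}$, the following holds at all checkpoints simultaneously. If the examples are label-sensitive and $D$ has $b$ singular values greater than $\rho$, then $B$ has no $\epsilon$-forgery.*

Part (a) allows $b$ to be much larger than $m$, and even allows $m=1$. Part (b) requires $b\le m$, but it allows the checkpoint to depend on $B$, as it does in multi-epoch training.

A direct union bound cannot prove part (a). There are $v^{bd}$ candidate image matrices, while the error signals may have total entropy only of order $b^2\log d$. We instead attach to each forgery a pair of integer matrices, the second of some rank $r$. Because forged pixels are bounded, there are only $e^{O((r+1)b\log d)}$ such pairs. Each pair forces at least $(r+1)/3$ of the true error signals to be approximately determined by the others. Both exponents are proportional to $r+1$, so a single entropy condition excludes every rank. The proof is in Appendix A.1.

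### 4.2 Case of Smooth Models

Here we regard $\delta$ as a function of $z$ and $y$. Fix $R\ge d$, and suppose the second derivative of $\delta$ in $z$ has norm at most $R$. Call a label-sensitive example typical if
$$\|z\|_\infty\le R\quad\text{and}\quad\|(\partial\delta/\partial z)^{-1}\|\le R .$$

**Proposition 2 (Entropy of Smooth Models).** *Let $Cm\log R\le d$ and $0\le\epsilon\le R^{-C}$. Suppose that the checkpoint is independent of the noisy batch, and that the law of $W$ has density at most $R^{dm}$ on $[-R,R]^{d\times m}$. Outside an event of probability $2^{-dm}$, if $W$ lies in this box then the checkpoint has entropy at least*
$$c\min\{d,\ m\log(1/\epsilon)\}.$$

The proof is in Appendix A.2. The density condition holds at a Gaussian initialisation with standard deviation at least $1/R$. It also holds at every step of any optimiser that adds Gaussian noise of that size.

For logistic regression we take $m=n-1$ logits and fix the last at zero. If the class probabilities are $\pi_i$, the inverse Jacobian is $\operatorname{diag}(1/\pi_i)+\mathbf 1\mathbf 1^T/\pi_n$. An example is therefore typical whenever all $\pi_i\ge n/R$.

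Logistic regression needs no added noise. Consider single-pass SGD with learning rate $\eta\le1/(2v^2d)$. The matrix $\eta\nabla^2_W\mathcal L$ is positive semidefinite with trace at most $1/2$. For the bias-free model, each step is thus an injective map of $W$ with Jacobian determinant at least $1/2$, so it at most doubles the density. Starting from a standard Gaussian initialisation, the first $dm$ checkpoints satisfy the density condition with $R$ polynomial in $d$.

### 4.3 Case of ReLU Networks

Suppose the first layer has ReLU activations. Then $\delta_j=\mathbf 1[z_j>0]\,g_j$, where $g_j$ is the derivative of the loss with respect to the output of unit $j$. Let $w_j$ be column $j$ of $W$.

Call unit $j$ *undecided* for example $k$ if $|\mathbb E z_j|\le c_0\|w_j\|$. The expectation is over $x_k$, and $c_0=c_0(v,\alpha)$ is defined in Appendix A.1. Let $J_k$ be a non-empty set of such units, and put
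$$m_{\rm eff}=\min_k\frac{\big(\sum_{j\in J_k}\|w_j\|\big)^2}{|J_k|\,\|W\|^2}.$$
Call a label-sensitive example typical if $|g_j|>2\rho$ for all $j\in J_k$.

**Proposition 3 (Entropy of ReLU Networks).** *Every fixed checkpoint has entropy at least $c\,m_{\rm eff}-C$.*

This statement is deterministic in the weights, so it applies to trained networks. At a Gaussian initialisation with zero biases, $m_{\rm eff}\ge c\min\{m,d\}$ with high probability. The same bound holds in a neighbourhood of that initialisation. Appendix A.3 proves the proposition and both claims.

### 4.4 Larger Batches Can Be Forged

**Proposition 4 (Existence of Valid Forgeries).** *Let $B$ be a noisy batch with $b\le e^{\alpha d/4}$.*

*(a) Fix a checkpoint with $P$ parameters. Suppose the gradient entries of all valid examples are bounded by $R\ge P$, and let $0<\epsilon\le1/R$. If $b\ge C(P/d)\log(1/\epsilon)$, then with probability at least $1-e^{-cbd}$ some $\epsilon$-forgery omits more than half of the images of $B$.*

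*(b) Consider logistic regression. Suppose the labels are instead drawn independently of each other and of the pixels, with no value having probability above $1-\alpha$. If $b\ge Cnd\log(nd)$, then $B$ has an exact forgery with probability at least $1-e^{-cd}$.*

Both parts are counting arguments (Appendix A.4).

### 4.5 Discussion: Choosing an Error Threshold

Table 1 collects the results. It assumes that $R$ is polynomial in $d$, that $p\ge C\log d$, and that the model has $O(dm)$ parameters. Its constants may depend on these polynomial and linear bounds, and on $n$ in the first row.

| Model | No forgery of a typical batch if $b\le$ | A forgery exists if $b\ge$ |
|---|---|---|
| Logistic regression, fixed $n$, noisy labels | $c\min\{d,p\}/\log d$ | $C\min\{d\log d,\ p\}$ |
| Smooth network, $m\le cd/\log d$ | $c\min\{d,mp\}/\log d$ | $Cmp$ |
| ReLU network, $m_{\rm eff}\ge cm$ | $cm/\log d$ | $Cmp$ |

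*Table 1: Bounds on the critical batch size. Each holds with high probability under the hypotheses of Propositions 1–4.*

For smooth models with $b\le cd/\log d$, a precision of order $(1+b/m)\log d$ is sufficient for soundness, and a precision of order $b/m$ is necessary. For ReLU networks, the two bounds are within a factor $\log^2d$ at inverse-polynomial tolerance.

Taking $\epsilon=0$ answers the existence question of [1] for noisy images. Logistic regression has infinitely many real-valued exact forgeries once $b\ge n$. For a typical batch with $b\le cd/\log d$, none of them is valid.

## 5 On the Difficulty of Forging Batches Larger Than the Input Dimension

Proposition 4(b) shows that logistic regression can fail once $b$ exceeds $d$ by a logarithmic factor. Wide ReLU networks have no such limit, and they need no assumption on the data.

Put $\hat x=(x,1)/(v\sqrt d)$. Consider a network whose first two layers compute
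$$\frac1{\sqrt m}\sum_{j=1}^m u_j\max\{0,\langle w_j,\hat x\rangle\}\in\mathbb R^{m_2},$$
followed by arbitrary further layers. Let $e(x,y)$ be the derivative of the loss with respect to this vector. Initialise all $w_j$ and $u_j$ as independent standard Gaussian vectors.

**Proposition 5 (Soundness for All Valid Batches).** *Suppose that*
$$m\ge Cb\sqrt d\,\log(2b)\,\big(d+m_2\log(2bm_2)\big).$$
*With probability at least $1-e^{-bd}$, the following holds whenever every $w_j$ and $u_j$ is within $r_0=c/(b\sqrt d\log(2b))$ of its initial value. For all $K\le2b$, all distinct valid images $x_1,\dots,x_K$, and all $e_1,\dots,e_K\in\mathbb R^{m_2}$,*
$$\Bigg(\frac1m\sum_{j=1}^m\Big\|\sum_{k=1}^K\mathbf 1[\langle w_j,\hat x_k\rangle>0]\,\langle u_j,e_k\rangle\,\hat x_k\Big\|^2\Bigg)^{1/2}\ge\frac{c}{d^{1/4}\sqrt{\log(2b)}}\cdot\frac1K\sum_{k=1}^K\|\hat x_k\|\,\|e_k\|. \tag{2}$$

To apply this, let $e_k$ be the sum of $e(x_k,y)$ over the occurrences of $x_k$ in $B$, minus the same sum for $B'$. The left side of (2) is then $b$ times the distance between the two first-layer gradients. In particular, deleting an image that occurs once in $B$ causes an error of at least
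$$\frac{c\,\|\hat x\|\,\|e(x,y)\|}{b^2d^{1/4}\sqrt{\log(2b)}},$$
however the rest of the batch is altered. The other examples may have zero loss.

Suppose $\|e(x,y)\|\le C$ throughout training. Then the proposition covers all $T$ steps of plain SGD, on any data and for any number of epochs, provided also that
$$m\ge C(\eta T/r_0)^2(d+m_2+\log m).$$
The proofs are in Appendix A.5.

## 6 Related Work

### 6.1 Data Forging

Thudi et al. [2] introduced forging, and further attacks appear in [5, 6]. Suliman et al. [1] prove exact uniqueness for batches of size one. Baluta et al. [4] certify exact unforgeability relative to a given dataset. Dixit, Hui and Saab [7, 8] bound the volume of approximate forging sets. Propositions 1 and 5 cover the whole valid domain at a positive tolerance.

### 6.2 Gradient Inversion and Hidden Subset Sums

Exact reconstruction from ReLU gradients is studied by Pan et al. [9] and in SPEAR [10]. The latter uses the rank of (1) and the sparsity of $D$, and needs $b\le\min\{m,d\}$.

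For $m=1$, equation (1) is a real analogue of the hidden subset sum problem analysed by Nguyen and Stern [11]. Li et al. [12] connected that problem to gradient inversion. Proposition 1(b) is close in spirit to this line of work and to Odlyzko's theorem on spans of random sign vectors [13]. The main new step is the rank-by-rank count behind Proposition 1(a). Lemma 1(ii) adapts a pigeonhole argument of Aggarwal and Regev [14].

### 6.3 Neural Tangent Kernels

For a dataset fixed in advance, inequalities like (2) are lower bounds on the neural tangent kernel [15, 16]. Isolating the gate of one example is a standard device in that literature [15]. Our Lemma 4 isolates any member of a class of comparable examples. Its success probability therefore decays only logarithmically in the batch size, which lets nearly linear width cover all batches at once.

## 7 Conclusion

Replay verification with a non-zero tolerance can be sound against every attack. For noisy images, the number of examples that one gradient protects is governed by the entropy of a single error signal. In the regimes of Table 1, this criterion is optimal up to logarithmic factors, at inverse-polynomial tolerance in the ReLU case.

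The results have limits.

- They are asymptotic. The constants and the factor $d^{10}$ are not tuned for present-day datasets.
- Proposition 4 is non-constructive, so the computational conjecture of [1] is not decided here above the critical batch size.
- For $b>d$, the width in Proposition 5 is nearly optimal in $b$, but we have no matching bound in $d$.
- Convolutional and attention first layers are not covered.

## 8 Ethics Considerations

This work is theoretical and uses no personal data. Its main results are guarantees for auditors. The existence results identify unsafe audit parameters and do not provide an efficient attack.

## A Proofs

### A.1 Proof of Proposition 1

We begin with a small-ball estimate, then prove three lemmas, and finally combine them.

**Background.** Let $x$ have independent noisy coordinates. For a unit vector $a$ and any real $\mu$, put $Y=\langle a,x\rangle+\mu$. Each coordinate has variance at least $\alpha/2$, so $\operatorname{Var}Y\ge\alpha/2$. The fourth central moment of $Y$ is at most $3v^4$. Hence $\mathbb EY^4\le C(\mathbb EY^2)^2$, and the Paley–Zygmund inequality gives
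$$\Pr(|Y|\ge c)\ge c,\qquad \mathbb E|Y|\ge2c_0, \tag{3}$$
for some $c_0=c_0(v,\alpha)>0$.

**Associated Lemmas.**

**Lemma 1.** *If $d\ge Cb\log d$, then with probability at least $1-e^{-cd}$ the matrix $X$ has the following properties.*

*(i) Its least singular value is at least $c_1\sqrt d$, where $c_1=c_1(v,\alpha)>0$.*

*(ii) There is a matrix $L\in\{-2,\dots,2\}^{b\times d}$ with $LX=I$.*

*(iii) If $a\in\mathbb Z^b$, $\|a\|_\infty\le2vd$ and $Xa$ is a valid image, then $a$ is zero or a standard basis vector.*

*Proof.* The rows of $X$ are independent.

(i) Fix a unit vector $a$. By (3) and the Chernoff bound, $\|Xa\|\ge2c_1\sqrt d$ except with probability $e^{-cd}$. Take a union bound over a net of the sphere with mesh $c_1/(v\sqrt b)$, which has size at most $(C\sqrt b)^b$. The bound $\|X\|\le v\sqrt{bd}$ extends the estimate to the whole sphere.

(ii) Fix a standard basis vector $f\in\mathbb Z^b$. Let $\Sigma_i$ be the set of subset sums of the first $i$ rows, and let $\Delta_i=\Sigma_i-\Sigma_i$. Call step $i+1$ a success if $f\in\Delta_i-\Delta_i$, or if row $i+1$ lies outside $\Delta_i$.

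If $f\notin\Delta_i-\Delta_i$, then $\Delta_i$ cannot contain two vectors that differ by $f$. Since each pixel takes two consecutive values with probability at least $\alpha$ each, every step succeeds with conditional probability at least $\alpha$.

A row outside $\Delta_i$ doubles the size of $\Sigma_i$, and $|\Sigma_d|\le(dv)^b$. So if $f\notin\Delta_d-\Delta_d$, there were at most $b\log_2(dv)<\alpha d/2$ successes. This has probability at most $e^{-\alpha d/8}$. Otherwise $f$ is a combination of the rows with coefficients in $\{-2,\dots,2\}$. Take a union bound over the $b$ choices of $f$.

(iii) Suppose $\|a\|_1\ge2$. Choose at most two coordinates of $a$ whose absolute values sum to at least $2$. In a given row of $X$, condition on all the other coordinates. Two assignments of the values $0$ and $v-1$ to the chosen coordinates give inner products with $a$ that differ by at least $2(v-1)$. One of these lies outside $[0,v-1]$. So each entry of $Xa$ is invalid with probability at least $\alpha^2$.

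The same bound holds if $a$ is the negative of a basis vector. The total failure probability is at most $(4vd+1)^b(1-\alpha^2)^d$. ∎

Put $M=3v^2d^2$ and $\kappa=v^2/c_1^2$. A *witness of rank $r$*, for $0\le r\le b$, is a pair $(A,N_0)$ with the following properties.

- $A\in\mathbb Z^{b\times b}$ has entries bounded by $2vd$.
- $N_0\in\mathbb Z^{r\times b}$ has rank $r$ and entries bounded by $M$.
- The squared distances from the rows of $A$ to the row space of $N_0$ sum to at most $\kappa b$.
- If $r=0$, then $A$ is singular.

The set of witnesses does not depend on the batch. Since $b\le d$, every witness has $\|A\|\le M$ and $\|N_0\|\le Md$.

**Lemma 2.** *There are at most $\exp(C(r+1)b\log d)$ witnesses of rank $r$.*

*Proof.* There are at most $(2M+1)^{rb}$ choices of $N_0$. Fix one, and take a $1$-net of the ball of radius $M$ in its row space. The net has at most $(3M)^r$ points.

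Project each row of $A$ onto the row space, and replace the projection by a nearest net point. This gives a matrix $Y$, one of at most $(3M)^{rb}$, with $\|A-Y\|_F^2\le(\kappa+1)b$.

Round the entries of $Y$ to nearest integers to obtain $\bar Y$. Since $A$ is integral, $|A_{ij}-\bar Y_{ij}|\le2|A_{ij}-Y_{ij}|$. An integer is bounded in absolute value by its square, so
$$\sum_{i,j}|A_{ij}-\bar Y_{ij}|\le4(\kappa+1)b .$$
Given $\bar Y$, this leaves at most $(2b^2+1)^{4(\kappa+1)b}$ choices of $A$. Multiplying the three counts proves the lemma. ∎

**Lemma 3.** *Each witness of rank $r$ determines a set $S\subseteq\{1,\dots,b\}$ with $|S|\ge(r+1)/3$, and vectors $q_k\in[-1,1]^b$ for $k\in S$, such that the following hold.*

*(i) On the coordinates in $S$, the vector $q_k$ equals $1$ at $k$ and $0$ elsewhere.*

*(ii) If real matrices $D,D'$ satisfy*
$$\|D-AD'\|_F\le Mb\epsilon,\qquad\|N_0D'\|_F\le Mb\epsilon, \tag{4}$$
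*then $\|q_k^TD\|\le\rho$ for all $k\in S$.*

*Proof.* Suppose first that $r\ge1$. The determinant of $N_0N_0^T$ is a positive integer, so the $r$ singular values of $N_0$ have product at least $1$. None exceeds $Md$. Hence at least $\lceil r/2\rceil$ of them are at least $1/(Md)$. Let $V$ be the span of the corresponding right singular vectors. If $r=0$, let $V=\{0\}$.

Define $Q=\{q\in\mathbb R^b:A^Tq\in V\}$. Since $A$ is square, $\dim Q\ge\dim V$. When $r=0$, the singularity of $A$ gives $\dim Q\ge1$. In every case $\dim Q\ge(r+1)/3$.

Write a basis of $Q$ as the rows of a matrix. Let $S$ index the columns of a full-size minor of largest absolute value, and multiply on the left by the inverse of that submatrix. The resulting rows $q_k$ satisfy (i). By Cramer's rule and maximality, their entries lie in $[-1,1]$.

For $q\in Q$ we can write $A^Tq=N_0^T\xi$ with $\|\xi\|\le Md\,\|A^Tq\|\le M^2d\,\|q\|$. Then
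$$q^TD=q^T(D-AD')+\xi^TN_0D'.$$
Using (4) and $\|q_k\|\le\sqrt b$, we obtain
$$\|q_k^TD\|\le\sqrt b\,(1+M^2d)Mb\epsilon\le54v^6d^{17/2}\epsilon\le\rho .\qquad∎$$

**Full Proof.** Assume that $X$ has the properties in Lemma 1 and that the examples of $B$ are label-sensitive. Let $B'$ be an $\epsilon$-forgery, with matrices $X'$ and $D'$. By (1), the matrix $E=XD-X'D'$ has $\|E\|_F\le b\epsilon$.

Define the integer matrices
$$A=LX',\qquad N=X'-XA .$$
Their entries are bounded by $2vd$ and $M$ respectively. Using $LX=I$, we find
$$D-AD'=LE,\qquad ND'=(XL-I)E .$$
Let $r$ be the rank of $N$, and let $N_0$ consist of $r$ linearly independent rows of $N$. Both $\|L\|$ and $\|XL-I\|$ are at most $M$, so (4) holds.

We claim that $(A,N_0)$ is a witness. Let $\Pi$ be the orthogonal projection onto the complement of the row space of $N$. Then $N\Pi=0$, so $XA\Pi=X'\Pi$. By Lemma 1(i) and the validity of the forged pixels,
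$$\|A\Pi\|_F^2\le\frac{\|X'\|_F^2}{c_1^2d}\le\kappa b .$$
This is the required distance condition.

It remains to exclude the case in which $r=0$ and $A$ is non-singular. In that case $X'=XA$, and Lemma 1(iii) makes $A$ a permutation matrix. The two batches then contain the same images. By (4), corresponding error signals differ by at most $Mb\epsilon\le\rho$. Label sensitivity forces the labels to agree as well, which contradicts Definition 1. This proves the claim.

By Lemma 3, the existence of a forgery therefore implies that some witness satisfies
$$\|q_k^TD\|\le\rho\quad\text{for all }k\in S. \tag{5}$$
Since $\|q_k\|\ge1$, this is impossible when $D$ has $b$ singular values greater than $\rho$. The event of Lemma 1 does not involve the checkpoint, so part (b) follows.

For part (a), we bound the probability of (5) under the original distribution of $B$, without conditioning on Lemma 1. Fix a witness and condition on the examples outside $S$. By Lemma 3(i), condition (5) puts each error signal indexed by $S$ in a fixed ball of radius $\rho$. These examples are independent. The probability that they are all typical and satisfy (5) is thus at most $e^{-H|S|}$.

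By Lemma 2, the sum over all witnesses is at most
$$\sum_{r\ge0}\exp\big((r+1)(Cb\log d-H/3)\big)\le2e^{-H/6},$$
once $H$ is a sufficiently large multiple of $b\log d$. Adding the failure probability of Lemma 1 completes the proof. ∎

### A.2 Proof of Proposition 2

Set
$$\lambda=\max\{4R\rho,\ e^{-d}\},\qquad t=\Big\lfloor\min\Big\{\frac d2,\ \frac{m\log(1/\lambda)}{2\log3}\Big\}\Big\rfloor .$$
If the constant $C$ in the hypotheses is large enough, then
$$\lambda\le(8R^2)^{-4},\qquad \alpha t\ge10m\log R,\qquad t\ge c\min\{d,m\log(1/\epsilon)\}. \tag{6}$$

**Step 1: the weights.** Call a set of rows of $W$ *separated* if every non-trivial $\{-1,0,1\}$-combination of them has maximum norm greater than $\lambda$.

Suppose there is no separated set of size $t$. Take a maximal separated set and enlarge it to any set $I$ of $t$ rows. By maximality, every row outside $I$ is within $\lambda$ of a $\{-1,0,1\}$-combination of the rows in $I$. Given those rows, it lies in a set of volume at most $3^t(2\lambda)^m\le(2\sqrt\lambda)^m$.

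Within $[-R,R]^{d\times m}$, the matrices without a separated set of size $t$ therefore have volume at most
$$2^d(2R)^{tm}(2\sqrt\lambda)^{m(d-t)}\le(4R\lambda^{1/4})^{dm}.$$
By the density bound and (6), they have probability at most $2^{-dm}$. From now on, fix a checkpoint with a separated set of $t$ rows.

**Step 2: the pre-activations.** Generate each noisy pixel as follows. With probability $2\alpha$, it is a fair choice between its two consecutive values. Otherwise it is drawn from the remainder of its distribution.

Condition on everything except the outcomes of the fair choices among the $t$ separated coordinates. Distinct outcomes give values of $z$ more than $\lambda$ apart. Hence any set of diameter at most $\lambda$ contains $z$ with probability at most
$$\mathbb E\,2^{-\operatorname{Bin}(t,2\alpha)}=(1-\alpha)^t .$$

**Step 3: the error signals.** Partition $[-R,R]^m$ into at most $R^{5m}$ cubes of diameter at most $R^{-2}$. If $z$ and $z'$ are typical and lie in the same cube, Taylor's theorem gives
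$$\|\delta(z,y)-\delta(z',y)\|\ge\frac{\|z-z'\|}R-\frac R2\|z-z'\|^2\ge\frac{\|z-z'\|}{2R}.$$
Within one cube, the typical points whose error signals lie in a given ball of radius $\rho$ therefore form a set of diameter at most $4R\rho\le\lambda$. By Step 2 and (6), the probability in Definition 2 is at most $R^{5m}e^{-\alpha t}\le e^{-\alpha t/2}$. ∎

### A.3 Proof of Proposition 3

**Background.** We use Talagrand's convex concentration inequality [17]. If $x$ has independent coordinates in $[0,v]$ and $F$ is convex and $\Lambda$-Lipschitz, then
$$\Pr(|F(x)-\mathbb EF(x)|\ge s)\le C\exp\big(-cs^2/(v\Lambda)^2\big),$$
with absolute constants.

**Full Proof.** Fix $k$ and $a\in\mathbb R^m$. Suppose $x_k$ is typical and $\|\delta-a\|\le\rho$. Then a unit $j\in J_k$ is active exactly when $|a_j|>\rho$. Put $s_j=1$ if $|a_j|>\rho$, and $s_j=-1$ otherwise. On the event in question, the function
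$$F(x)=\sum_{j\in J_k}(|z_j|-s_jz_j)$$
vanishes at $x_k$.

This function is convex and $2\sqrt{|J_k|}\,\|W\|$-Lipschitz. By (3) and the definition of an undecided unit,
$$\mathbb EF\ge\sum_{j\in J_k}\big(\mathbb E|z_j|-|\mathbb Ez_j|\big)\ge c_0\sum_{j\in J_k}\|w_j\|.$$
Talagrand's inequality gives $\Pr(F=0)\le Ce^{-cm_{\rm eff}}$. ∎

**Gaussian initialisation.** By scale invariance, take standard Gaussian entries and zero biases. Since $\|\mathbb Ex_k\|\le v\sqrt d$, each unit independently satisfies
$$|\langle w_j,\mathbb Ex_k\rangle|\le\tfrac14c_0\sqrt d\quad\text{and}\quad\|w_j\|\ge\tfrac34\sqrt d$$
with probability at least $c$. Except with probability $Cbe^{-cm}$, there are $cm$ such units for every $k$, and $\|W\|\le3\sqrt{m+d}$. This gives $m_{\rm eff}\ge cmd/(m+d)$.

Now change $W$ by at most $c'\sqrt m$ in Frobenius norm, and each bias by at most $c'\sqrt d$. If the constant $c'$ is small, at least half of these units remain undecided and keep norm at least $\sqrt d/2$. The bound on $m_{\rm eff}$ therefore persists.

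### A.4 Proof of Proposition 4

(a) Partition $[-R,R]^P$ into at most $\epsilon^{-4P}$ cells of diameter at most $\epsilon$. For each cell that contains the gradient of a valid batch of size $b$, fix one such batch as its representative.

A noisy image equals any given image with probability at most $e^{-\alpha d}$. So the probability that at least $b/2$ images of $B$ occur in one fixed representative is at most
$$2^b(be^{-\alpha d})^{b/2}\le e^{-\alpha bd/4}.$$
If $b\ge32P\log(1/\epsilon)/(\alpha d)$, a union bound over all representatives gives probability at most $e^{-\alpha bd/8}$. Outside this event, the representative of the cell containing $\nabla\mathcal L(B)$ is the required forgery.

(b) The images are distinct except with probability $b^2e^{-\alpha d}$. Condition on them. The gradient depends on the labels only through the number of images in each class and their sum. These statistics take at most $(b v+1)^{(d+1)n}$ values.

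Each labelling has probability at most $e^{-\alpha b}$. The probability that the true labelling is the only one with its statistics is therefore at most $(bv+1)^{(d+1)n}e^{-\alpha b}$. This is at most $e^{-cb}$ when $b\ge Cnd\log(nd)$. Any other labelling with the same statistics is an exact forgery. ∎

### A.5 Proof of Proposition 5

**Background.** Distinct valid images give well-separated directions. If $x$ and $x'$ differ in coordinate $i$, then for every real $s$,
$$\|(x',1)-s(x,1)\|\ge\max\{|1-s|,\ |x_i'-sx_i|\}\ge1/v .$$
Also $\|(x',1)\|\le v\sqrt d$. The sine of the angle between $\hat x$ and $\hat x'$ is therefore at least $\gamma=1/(v^2\sqrt d)$.

**Associated Lemma.**

**Lemma 4.** *Let $\bar x_1,\dots,\bar x_K$ be unit vectors whose pairwise angles have sine at least $\gamma$. Let $a_1,\dots,a_K$ be vectors with $S=\sum_k\|a_k\|>0$. For a standard Gaussian vector $w$, put $F(w)=\sum_k\mathbf 1[\langle w,\bar x_k\rangle>0]\,a_k$. Then*
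$$\Pr\big(\|F(w)\|\ge S/(8K)\big)\ge c\gamma/\log(4K).$$

*Proof.* The vectors of norm at least $S/(2K)$ contribute at least $S/2$ to the sum. They fall into at most $\log_2(4K)$ dyadic classes. So there are $t\ge S/(2K)$ and a set $I$ such that $t\le\|a_k\|<2t$ for $k\in I$, and
$$|I|\,t\ge\frac{S}{4\log_2(4K)} .$$

Let $\omega=\gamma t/(4\pi S)$, and let $w'=w\cos\omega+\tilde w\sin\omega$, where $\tilde w$ is an independent standard Gaussian. Say that $k$ *flips* if $\langle w,\bar x_k\rangle$ and $\langle w',\bar x_k\rangle$ have different signs. This has probability $\omega/\pi$.

A flip requires $|\langle w,\bar x_k\rangle|\le|\langle\tilde w,\bar x_k\rangle|\tan\omega$. For $k\ne l$, the joint density of $\langle w,\bar x_k\rangle$ and $\langle w,\bar x_l\rangle$ is at most $1/(2\pi\gamma)$. Hence both flip with probability at most $\omega^2/\gamma$.

For $k\in I$, let $\mathcal E_k$ be the event that $k$ flips and the other flipped indices have $\sum_l\|a_l\|<t/2$. By Markov's inequality,
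$$\Pr(\mathcal E_k)\ge\frac\omega\pi-\frac{2S\omega^2}{t\gamma}=\frac\omega{2\pi}.$$
These events are disjoint, and each implies $\|F(w)-F(w')\|>t/2$. Since $w$ and $w'$ have the same law,
$$\Pr(\|F(w)\|>t/4)\ge\frac{|I|\,\omega}{4\pi}\ge\frac{c\gamma}{\log(4K)} .\qquad∎$$

**Full Proof.** Put $\bar x_k=\hat x_k/\|\hat x_k\|$ and absorb $\|\hat x_k\|$ into $e_k$. By homogeneity we may assume $\sum_k\|e_k\|=1$. Let $F_j$ be the inner sum in (2).

First fix the images and the vectors $e_k$, and consider the initial weights. The variable $\sum_k|\langle u_j,e_k\rangle|$ has mean $\sqrt{2/\pi}$ and second moment at most $1$. By the Paley–Zygmund and Markov inequalities, with probability at least $0.1$ it is at least $0.3$ and $\|u_j\|\le3\sqrt{m_2}$.

Condition on such a $u_j$, and apply Lemma 4 with $a_k=\langle u_j,e_k\rangle\bar x_k$. The probability that $|\langle w_j,\bar x_k\rangle|\le r_0$ for some $k$ is at most $Kr_0$. If the constant in $r_0$ is small, this is at most half the bound of Lemma 4.

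So with probability at least $q=c\gamma/\log(2b)$, unit $j$ is *good*, meaning that
$$\|F_j\|\ge\frac1{30K},\qquad\min_k|\langle w_j,\bar x_k\rangle|>r_0,\qquad\|u_j\|\le3\sqrt{m_2}.$$
The units are independent. At least $qm/2$ of them are good, except with probability $e^{-qm/8}$.

Take a net of the vectors $(e_k)$ with mesh $1/(400K\sqrt{m_2})$ in the norm $\sum_k\|e_k\|$. The number of choices of $K$, images and net point is at most $\exp(Cb(d+m_2\log(2bm_2)))$. By the width assumption, every choice has $qm/2$ good units with probability at least $1-e^{-bd}$.

Now consider a good unit. Moving $w_j$ by at most $r_0$ changes no gate. Moving $(e_k)$ from its net point changes $F_j$ by at most $3/(400K)$. Moving $u_j$ changes $F_j$ by at most $r_0\le1/(400K)$. Thus $\|F_j\|\ge1/(50K)$ for at least $qm/2$ units, which proves (2). ∎

**Plain SGD.** Suppose $\|e(x,y)\|\le C$. Since $\|\hat x\|\le1$, one step moves the pair $(w_j,u_j)$ by at most $C\eta/\sqrt m$ times its norm. With probability at least $1-1/m$, all initial norms are at most $C\sqrt{d+m_2+\log m}$. After $T$ steps, each pair has moved by at most
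$$C\big(e^{C\eta T/\sqrt m}-1\big)\sqrt{d+m_2+\log m}.$$
Under the additional width condition of Section 5, this is at most $r_0$.
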